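\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hmu}{\widehat{\mu}_n}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\textbf{A Short Proof of Asymptotic Normality, with the Correct Variance, for a Bias-reduced Estimator of a Heavy-tailed Mean}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Brahimi, Meraghni, Necir and Yahia proposed a bias-reduced estimator of the mean of a distribution with infinite variance and stated its asymptotic normality. We give a short proof under their assumptions, with their centring and normalization. The variance printed in their theorem is wrong: we find the correct one and show that it is always smaller. The proof uses the classical central limit theorem in place of Brownian bridge approximations, and it borrows no asymptotic result on the estimators of the tail parameters.
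\end{abstract}

\section{Introduction}

Consider independent non-negative random variables (r.v.'s) $X_1,\dots,X_n$ with mean $\mu$, order statistics $X_{1,n}\le\dots\le X_{n,n}$ and a common distribution function $F$ in the class of \citet{Hall}:
\begin{equation}\label{hall}
1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\quad\text{as }x\to\infty,
\end{equation}
where $c>0$, $d\neq0$ and $\beta>\alpha$. We take $1<\alpha<2$, so that $\mu$ is finite and the variance is infinite. If $Q$ is the quantile function of $F$ and $q(s):=Q(1-s)$, then
\[
\mu=\int_0^1q(s)\,ds\quad\text{and}\quad q(s)\sim(c/s)^{1/\alpha},\ \text{as }s\downarrow0 .
\]
The sample mean is not asymptotically normal in this range. The remedy is to replace the $k$ largest observations by a fitted tail, where the integers $k=k_n$ satisfy
\begin{equation}\label{K}
1<k<n,\quad k\to\infty,\quad k/n\to0 .
\end{equation}
Put
\[
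\xi:=X_{n-k,n},\qquad Y_i:=\log(X_{n-i+1,n}/\xi)\quad(1\le i\le k),\qquad\overline Y:=\frac1k\sum_{i=1}^kY_i .
\]
\citet{Peng} fitted a Pareto tail whose index is the estimator $1/\overline Y$ of \citet{Hill}. When the bias is negligible, the error of his estimator of $\mu$, multiplied by $n/(\sqrt k\,\xi)$, has a centred normal limit with variance
\[
\sigma_P^2(\alpha):=\frac{\alpha}{(2-\alpha)(\alpha-1)^4}.
\]

To reduce the bias, \citet{PQ} fitted both terms of (\ref{hall}) by censored maximum likelihood. With
\[
w(a,b):=\frac{ab}{b-a}\Big(\frac1a-\overline Y\Big),\qquad
G_i(a,b):=\frac ab\big(1-w(a,b)\big)e^{(b-a)Y_i}+w(a,b),
\]
their estimator $(\ha,\hb)$ solves
\begin{equation}\label{cml}
\frac1k\sum_{i=1}^k\frac1{G_i(a,b)}=1,\qquad
\frac1k\sum_{i=1}^k\frac{Y_i}{G_i(a,b)}=\frac1b,\qquad b>1/\overline Y .
\end{equation}
In terms of $\hw:=w(\ha,\hb)$, the accompanying estimators of $c$ and $d$ are
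\begin{equation}\label{cd}
\hc=(k/n)\,\xi^{\ha}(1-\hw),\qquad\widehat d=(k/n)\,\xi^{\hb}\,\hw .
\end{equation}
\citet{LPY} turned these into an estimator of high quantiles. \citet{BMNY} integrated it over $(0,k/n)$ and obtained, for $\hb>\ha>1$,
\begin{equation}\label{est}
\hmu:=\frac kn\Big(\frac{n\hc}k\Big)^{1/\ha}
\bigg(\frac{\ha}{\ha-1}+\frac{\widehat d\,\hc^{-\hb/\ha}(k/n)^{\hb/\ha-1}}{\hb-1}\bigg)
+\frac1n\sum_{i=1}^{n-k}X_{i,n}.
\end{equation}
Their main result, Theorem 2.4, states that $\hmu$ is asymptotically normal. Their argument, the only one we know for this estimator, starts from the limit theorem of \citet{PQ} and two expansions of \citet{LPY}. It then uses the weighted Brownian bridge approximation of \citet{CCHM}, a Gaussian approximation for trimmed sums, and a $4\times4$ covariance matrix.

None of these is needed here. We read (\ref{cml}) as saying that the data and a fitted mixture of two exponential densities give the same mean to three functions. This linearizes the tail part of $\hmu$, with no explicit formula for the errors of $\ha$ or $\hb$. Conditioning on the threshold then leaves three asymptotically independent normal terms, and the variance comes from one value of a rational function. It differs from the printed variance, so the theorem has to be corrected on this point.

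The individual devices are known. The mixture model is that of \citet{PQ}. The representation of the excesses by a sample independent of the threshold is classical; \citet{BJS} use it for a related model. \citet{Zhou} uses a quantile coupling close to (\ref{couple}) when the standardized bias diverges, and expresses the variance cost of bias reduction for the tail index through M\"untz spaces. The rational function in Lemma \ref{phi} is the Blaschke product of classical M\"untz theory \citep[see][]{BE}. Solving likelihood equations by Brouwer's theorem goes back to \citet{AS}, and (\ref{lip}) rests on the usual bound for the empirical Kantorovich distance \citep[see][]{BL}.

Section \ref{main} contains the assumptions and statements. Section \ref{comp} compares the correct variance with the printed one. The proofs are in Section \ref{proofs}, followed by some notes in Section \ref{notes}. Two deterministic lemmas are proved in the Appendix.

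\section{Main results}\label{main}

Write $U(t):=q(1/t)$, $\lambda:=\beta/\alpha$ and $H_r(x):=(x^r-1)/r$. The third-order condition of regular variation requires that, for every $x>0$,
\begin{equation}\label{third}
\lim_{t\to\infty}\frac1{A_2(t)}\bigg\{\frac{\log[U(tx)/U(t)]-\alpha^{-1}\log x}{A_1(t)}-H_{1-\lambda}(x)\bigg\}
=\frac{H_{1-\lambda+\rho}(x)-H_{1-\lambda}(x)}\rho .
\end{equation}
Here $A_1(t)\sim d\alpha^{-1}(1-\lambda)c^{-\lambda}t^{1-\lambda}$, the function $A_2$ tends to zero and is eventually of constant sign, and the right side is read as a limit if $\rho=0$. \citet{BMNY} call $\rho$ positive. However, (\ref{third}) makes $|A_2|$ regularly varying with index $\rho$ \citep{dHS}, so necessarily $\rho\le0$. Their conditions on $k$ are
\begin{equation}\label{rates}
\sqrt k\,|A_1(n/k)|\to\infty,\qquad\sqrt k\,A_1^2(n/k)\to0,\qquad\sqrt k\,A_1(n/k)A_2(n/k)\to0 .
\end{equation}
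We use (\ref{third}) and (\ref{rates}) only through the following consequence (Lemma \ref{unif}). There are real numbers $\eps_n$ such that
\begin{equation}\label{H}
\begin{gathered}
\sqrt k\,|\eps_n|\to\infty,\qquad\sqrt k\,\eps_n^2\to0,\\
\sup_{0<v\le2}\Big|\alpha\log\frac{q(kv/n)}{q(k/n)}+\log v-\eps_n(v^{\lambda-1}-1)\Big|=o(k^{-1/2}).
\end{gathered}
\end{equation}

\begin{example}\label{frechet}
For the Fr\'echet law $F(x)=\exp(-x^{-\alpha})$ we have $\beta=2\alpha$ and
\[
\alpha\log U(t)=\log t-\frac1{2t}-\frac5{24t^2}+O(t^{-3}).
\]
Thus (\ref{third}) holds with $\alpha A_1(t)=1/(2t)+5/(12t^2)$, $A_2(t)=-5/(6t)$ and $\rho=-1$. Conditions (\ref{K}) and (\ref{rates}) are met by $k=[n^\eta]$ with $2/3<\eta<4/5$.
\end{example}

A \emph{consistent solution} is a sequence of r.v.'s $(\ha,\hb)\pto(\alpha,\beta)$ which satisfies (\ref{cml}) with probability tending to one. \citet{BMNY} speak of ``the solution'' and take its consistency from \citet{PQ}. The first theorem below proves that a consistent solution exists. In particular, if the solution is unique with probability tending to one, then it is consistent. The second theorem, which is the main one, applies to every consistent solution.

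\begin{theorem}\label{T1}
Assume (\ref{hall}) and (\ref{third}) with $1<\alpha<2$, and let $k$ satisfy (\ref{K}) and (\ref{rates}). Then a consistent solution exists. For every consistent solution, $\ha-\alpha$, $\eps_n(\hb-\beta)$ and $\hw-\eps_n$ are all $O_p(k^{-1/2})$.
\end{theorem}

\begin{theorem}\label{T2}
Under the same assumptions, for every consistent solution,
\[
\frac{\sqrt n}{\sqrt{k/n}\,(nc/k)^{1/\alpha}}\,(\hmu-\mu)\dto\mathcal N\big(0,\sigma^2(\alpha,\beta)\big),\quad\text{as }n\to\infty,
\]
where
\begin{equation}\label{var}
\sigma^2(\alpha,\beta):=\frac{\alpha}{(2-\alpha)(\alpha-1)^4}\Big(\frac{\beta-\alpha+1}{\beta-1}\Big)^4 .
\end{equation}
\end{theorem}

Confidence intervals for $\mu$ come from the studentized form.

\begin{corollary}\label{C}
In the setting of Theorem \ref{T2},
\[
\frac{\sqrt n}{\sqrt{k/n}\,\sigma(\ha,\hb)\,(n\hc/k)^{1/\ha}}\,(\hmu-\mu)\dto\mathcal N(0,1),\quad\text{as }n\to\infty .
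\]
\end{corollary}

\section{Illustrative comparison of the variances}\label{comp}

The variance printed in Theorem 2.4 of \citet{BMNY} is
\[
\sigma_0^2:=K^2+2K+\frac2{2-\alpha},\qquad\text{where }K:=\frac{\alpha\beta^2}{(\alpha-1)^2(\beta-\alpha)^2}.
\]
For the two Fr\'echet laws of their simulation study, the formulas give the following values.
\begin{center}
\begin{tabular}{ccccc}\hline
$\alpha$&$\beta$&Peng's $\sigma_P^2$&correct $\sigma^2$&printed $\sigma_0^2$\\\hline\hline
1.5&3.0&48.0&117.2&628.0\\
1.7&3.4&23.6&37.8&227.0\\\hline
\end{tabular}
\end{center}
In fact $\sigma^2<\sigma_0^2$ whenever $1<\alpha<2$ and $\beta>\alpha$. To see this, put $\Lambda:=\beta^4/(\beta-\alpha)^4>1$. By convexity,
\[
\Big(\frac{\beta-\alpha+1}{\beta-1}\Big)^4=\Big((\alpha-1)+(2-\alpha)\frac\beta{\beta-1}\Big)^4\le1+(2-\alpha)(\Lambda-1).
\]
Since $\sigma_P^2=\alpha/(2-\alpha)+\alpha^2/(\alpha-1)^2+\alpha^2/(\alpha-1)^4$ and $\alpha^2/(\alpha-1)^2<2K$, we get
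\[
\sigma^2\le\sigma_P^2+\frac{\alpha^2(\Lambda-1)}{(\alpha-1)^4}=\frac\alpha{2-\alpha}+\frac{\alpha^2}{(\alpha-1)^2}+K^2<\sigma_0^2 .
\]

The discrepancy arises in the proof of their Theorem 2.3. There the term of (\ref{est}) containing $\widehat d$ is absorbed into a factor $1+o_p(1)$, and the ratio $(n\hc/k)^{1/\ha}/(nc/k)^{1/\alpha}$ is replaced by its limit $1$. Neither step is allowed in an expression that is afterwards multiplied by $\sqrt k$.

\section{Proofs}\label{proofs}

Integrals without limits are over $y\in(0,\infty)$, and a prime denotes $d/dy$. We ignore events, such as $\{\xi=0\}$, whose probability tends to zero. Put $\delta:=\beta-\alpha$ and
\[
p_a(y):=ae^{-ay},\qquad f_\theta:=(1-w)p_a+wp_b\quad\text{for }\theta=(a,b,w).
\]
Let $\theta_0:=(\alpha,\beta,0)$ and $f_n:=f_{(\alpha,\beta,\eps_n)}$. Since $f_n/p_\alpha\to1$ uniformly, $f_n$ is a positive probability density for large $n$, whatever the sign of $\eps_n$. Finally, let
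\[
\cE:=\operatorname{span}\{1,\ y,\ e^{-\delta y},\ ye^{-\delta y}\}.
\]

\subsection{Proof of Theorem \ref{T1}}

\textbf{Step 1: the $Y_i$ are close to a sample from $f_n$.}
We may assume that $X_i=q(\zeta_i)$, with $\zeta_1,\dots,\zeta_n$ independent and uniform on $(0,1)$. Let $T$ be the $(k+1)$th smallest $\zeta_i$, so that $\xi=q(T)$. Given $T$, the $k$ values below $T$ and the $n-k-1$ values above it form two independent samples, uniform on $(0,T)$ and on $(T,1)$. Write the first as $TV_1,\dots,TV_k$. The $V_i$ are then independent uniform r.v.'s, and they are independent of $T$ and the second sample. Since $T\le t$ means that more than $k$ of the $\zeta_i$ lie in $(0,t]$, the central limit theorem for the binomial law gives
\begin{equation}\label{N}
N_n:=(k-nT)/\sqrt k\dto\mathcal N(0,1).
\end{equation}

For $0<v\le1$, let $z=z_n(v)$ solve $\int_z^\infty f_n=v$, that is,
\[
\alpha z=-\log v+\log\{1+\eps_n(e^{-\delta z}-1)\}.
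\]
This gives $\alpha z=-\log v+O(\eps_n)$, hence $e^{-\delta z}=v^{\lambda-1}+O(\eps_n)$, and therefore
\[
\alpha z_n(v)=-\log v+\eps_n(v^{\lambda-1}-1)+O(\eps_n^2),
\]
all uniformly in $v$. Now put $\tau:=nT/k=1+O_p(k^{-1/2})$. Applying (\ref{H}) at $\tau v$ and at $\tau$ and subtracting, we obtain, again uniformly,
\[
\alpha\log\big(q(Tv)/\xi\big)=-\log v+\eps_n\tau^{\lambda-1}(v^{\lambda-1}-1)+o_p(k^{-1/2}).
\]
Comparison of the last two displays yields
\begin{equation}\label{couple}
R_n:=\sup_{0<v\le1}\big|\log\big(q(Tv)/\xi\big)-z_n(v)\big|=o_p(k^{-1/2}).
\end{equation}
The r.v.'s $Z_i:=z_n(V_i)$ are independent with density $f_n$. After relabelling the $Y_i$, we have $|Y_i-Z_i|\le R_n$ for all $i$.

For a function $h$ on $[0,\infty)$ with a bounded continuous derivative, set
\[
D_nh:=\frac1k\sum_{i=1}^kh(Y_i)-\int hf_n,\qquad D_n^*h:=\frac1k\sum_{i=1}^kh(Z_i)-\int hf_n .
\]
Let $S_n$ and $\widehat S_n$ be the true and empirical survival functions of the $Z_i$. Then $D_n^*h=\int h'(\widehat S_n-S_n)$, and $\mathbf E\int|\widehat S_n-S_n|\le k^{-1/2}\int\sqrt{S_n}=O(k^{-1/2})$. Hence, simultaneously for all such $h$,
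\begin{equation}\label{lip}
|D_nh-D_n^*h|\le R_n\|h'\|_\infty,\qquad|D_nh|\le M_n\|h'\|_\infty,
\end{equation}
where $M_n:=R_n+\int|\widehat S_n-S_n|=O_p(k^{-1/2})$. In particular, $\overline Y\pto1/\alpha$.

\medskip\noindent\textbf{Step 2: linearization of the equations.}
For $\theta$ near $\theta_0$, put $\psi_\theta:=(y,\ p_b/f_\theta,\ yp_b/f_\theta)^t$ and
\[
\Psi_n(\theta):=\frac1k\sum_{i=1}^k\psi_\theta(Y_i)-\int\psi_\theta f_\theta=D_n\psi_\theta-\int\psi_\theta(f_\theta-f_n).
\]
Note that $\int\psi_\theta f_\theta=((1-w)/a+w/b,\ 1,\ 1/b)^t$. The first equation of the system $\Psi_n(\theta)=0$ therefore says that $w=w(a,b)$. In that case $G_i(a,b)=f_\theta(Y_i)/p_b(Y_i)$, so the other two are the equations in (\ref{cml}).

We have
\[
\frac{p_b(y)}{f_\theta(y)}=\frac{be^{-(b-a)y}}{(1-w)a+wbe^{-(b-a)y}},
\]
and the denominator exceeds $\alpha/2$ for $\theta$ near $\theta_0$. So the last two components of $\psi_\theta'$ are continuous in $(\theta,y)$ and bounded by a constant times $(1+y)e^{-\delta y/2}$. With $\psi:=\psi_{\theta_0}=(y,\lambda e^{-\delta y},\lambda ye^{-\delta y})^t$, it follows that
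\begin{equation}\label{psi}
\|\psi_\theta'-\psi'\|_\infty\to0\quad\text{and}\quad\sup_{y\ge0}e^{-y}|\psi_\theta(y)-\psi(y)|\to0,\quad\text{as }\theta\to\theta_0 .
\end{equation}

Next, introduce the coordinates $u:=(a-\alpha,\ \eps_n(b-\beta),\ w-\eps_n)^t$, which are suggested by the identity
\[
f_\theta-f_n=(1-\eps_n)(p_a-p_\alpha)+\eps_n(p_b-p_\beta)+(w-\eps_n)(p_b-p_a).
\]
The map $a\mapsto p_a$ from $(1,\infty)$ to $L^1(e^ydy)$ is differentiable, with derivative $\dot p_a(y)=(1-ay)e^{-ay}$. With $g:=(\dot p_\alpha,\ \dot p_\beta,\ p_\beta-p_\alpha)^t$, the identity gives
\begin{equation}\label{tangent}
\int e^y\,|f_\theta-f_n-g^tu|=o(1)\,|u| .
\end{equation}
Here and in the next display, $o(1)$ is bounded by a non-random quantity that tends to zero as $(\theta,\eps_n)\to(\theta_0,0)$. From (\ref{lip}), (\ref{psi}) and (\ref{tangent}),
\begin{equation}\label{lin}
\Psi_n(\theta)=D_n\psi-Ju+o(1)\,(M_n+|u|),\qquad\text{where }J:=\int\psi g^t .
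\end{equation}

The matrix $J$ is invertible. Indeed, suppose that $Ju=0$. Since also $\int g=0$, we have $\int h\,g^tu=0$ for all $h\in\cE$. The function $h=g^tu/p_\alpha$ belongs to $\cE$, so $g^tu=0$. The components of $g$ are linearly independent, whence $u=0$.

\medskip\noindent\textbf{Step 3: the solutions.}
Let $r_n:=(|\eps_n|/\sqrt k)^{1/2}$, so that $r_n/|\eps_n|\to0$ and $\sqrt k\,r_n\to\infty$. On the ball $|u|\le r_n$ we have $\theta\to\theta_0$ uniformly. By (\ref{lin}), the continuous map $u\mapsto u+J^{-1}\Psi_n(\theta)$ is $O_p(k^{-1/2})+o(r_n)$ uniformly on this ball. With probability tending to one it thus maps the ball into itself, and Brouwer's fixed point theorem gives a zero of $\Psi_n$ there. For a measurable choice, take the lexicographically smallest zero. The constraint $b>1/\overline Y$ holds with probability tending to one, because $1/\overline Y\pto\alpha<\beta$. So a consistent solution exists.

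Now take any consistent solution. Let $\widehat\theta:=(\ha,\hb,\hw)$ and let $\hu$ be its coordinates. Since $\overline Y\pto1/\alpha$, we have $\hw\pto0$, and (\ref{lin}) gives
\[
J\hu=D_n\psi+o_p(1)\,(M_n+|\hu|).
\]
As $J$ is invertible, $\hu=O_p(k^{-1/2})$.\hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

\textbf{Step 1: the fitted tail.}
The last display and (\ref{lip}) give $J\hu=D_n^*\psi+o_p(k^{-1/2})$. Together with $\int g=0$ and $D_n^*1=0$, this means that
\begin{equation}\label{moment}
\int h\,g^t\hu=D_n^*h+o_p(k^{-1/2})\quad\text{for each }h\in\cE .
\end{equation}
By (\ref{cd}), the first term of (\ref{est}) equals $(k/n)\,\xi\,\widehat m$, where
\[
\widehat m:=(1-\hw)^{1/\ha}\bigg(\frac{\ha}{\ha-1}+\frac{\hw(1-\hw)^{-\hb/\ha}}{\hb-1}\bigg)
=\frac{\ha-\hw}{\ha-1}+\frac{\hw}{\hb-1}+O_p(\hw^2).
\]
The two fractions on the right add up to $\int e^yf_{\widehat\theta}$, and $\hw^2=o_p(k^{-1/2})$ by Theorem \ref{T1} and (\ref{H}). On the other hand, (\ref{couple}) gives
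\[
m:=\int_0^1\frac{q(Tv)}\xi\,dv=\int e^yf_n+o_p(k^{-1/2})\pto\kappa:=\frac\alpha{\alpha-1}.
\]
Lemma \ref{phi} provides $\phi\in\cE$ with $\int e^yg=\int\phi g$, because the components of $g/p_\alpha$ lie in $\cE$. Using (\ref{tangent}) and then (\ref{moment}) with $h=\phi$, we conclude that
\begin{equation}\label{tail}
\widehat m-m=\int e^y\,g^t\hu+o_p(k^{-1/2})=D_n^*\phi+o_p(k^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2: decomposition of the error.}
Put
\[
\nu:=\frac1{1-T}\int_T^1q(s)\,ds,\qquad\Sigma_n:=\sum_{i=1}^{n-k-1}(X_{i,n}-\nu).
\]
Since $\mu=T\xi m+(1-T)\nu$, we have the exact identity
\[
n(\hmu-\mu)=k\xi(\widehat m-m)+(k-nT)(\xi m-\nu)+\Sigma_n+(\xi-\nu).
\]
Here $0\le\nu\le\mu$ and $\xi\pto\infty$. So (\ref{N}) and (\ref{tail}) give
\begin{equation}\label{dec}
\frac{n(\hmu-\mu)}{\sqrt k\,\xi}=\sqrt k\,D_n^*\phi+\kappa N_n+\frac{\Sigma_n}{\sqrt k\,\xi}+o_p(1).
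\end{equation}

\medskip\noindent\textbf{Step 3: the limit.}
The first term on the right of (\ref{dec}) depends only on the $V_i$, so it is independent of the pair formed by the other two. Since $f_n/p_\alpha\to1$ uniformly and $\phi$ grows at most linearly, Lyapunov's theorem gives it the limit $\mathcal N(0,\int\phi^2p_\alpha-\kappa^2)$.

The second term is a function of $T$. By (\ref{N}), its limit is $\mathcal N(0,\kappa^2)$.

Given $T$, the third term is a sum of independent centred r.v.'s, each bounded by $k^{-1/2}$. Its conditional variance is
\[
\frac{n-k-1}{k\xi^2}\bigg(\frac1{1-T}\int_T^1q^2(s)\,ds-\nu^2\bigg)\pto\frac\alpha{2-\alpha},
\]
because $q(s)\sim(c/s)^{1/\alpha}$ implies $\int_t^1q^2(s)\,ds\sim\alpha(2-\alpha)^{-1}tq^2(t)\to\infty$ as $t\downarrow0$. By Lyapunov's theorem, its conditional characteristic function converges in probability to that of $\mathcal N(0,\alpha/(2-\alpha))$. This limit is non-random, so by bounded convergence the second and third terms are asymptotically independent.

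Thus (\ref{dec}) has a centred normal limit. By Lemma \ref{phi}, its variance is
\[
\Big(\int\phi^2p_\alpha-\kappa^2\Big)+\kappa^2+\frac\alpha{2-\alpha}=\sigma^2(\alpha,\beta).
\]
Finally, $\xi/(nc/k)^{1/\alpha}\pto1$ by (\ref{N}).\hfill$\square$

\subsection{Proof of Corollary \ref{C}}

By (\ref{cd}), $(n\hc/k)^{1/\ha}/\xi=(1-\hw)^{1/\ha}\pto1$. Also $\sigma(\ha,\hb)\pto\sigma(\alpha,\beta)>0$. The result follows from Slutsky's lemma.\hfill$\square$

\section{Concluding notes}\label{notes}

The estimator of \citet{BMNY} has a centred normal limit at the rate they announced and under their assumptions. Its asymptotic variance is Peng's multiplied by $\{(\beta-\alpha+1)/(\beta-1)\}^4$. This factor is the cost of fitting the second term of (\ref{hall}), and it decreases to one as $\beta\to\infty$. Confidence intervals based on the printed variance are asymptotically conservative. For the two laws of Section \ref{comp}, they are about $2.31$ and $2.45$ times as long as those of Corollary \ref{C}. Like the original statement, these results concern non-random sequences $k$.

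\appendix
\section{Appendix}
\subsection{Auxiliary results}

\begin{lemma}\label{unif}
Conditions (\ref{K}), (\ref{third}) and (\ref{rates}) imply (\ref{H}).
\end{lemma}

\noindent\textbf{Proof.}
We use the standard uniform inequality of second-order regular variation (\citealp{Drees}; \citealp[Theorems 2.3.6 and B.3.10]{dHF}), which reads as follows. Let $\ell$ be measurable, $r<0$ and $\rho\le0$. Let $a$ be a positive function, and let $A$ tend to zero and be eventually of constant sign. Suppose that, as $t\to\infty$,
\[
\frac1{A(t)}\Big\{\frac{\ell(tx)-\ell(t)}{a(t)}-H_r(x)\Big\}\to\frac{H_{r+\rho}(x)-H_r(x)}\rho\quad\text{for all }x>0 .
\]
Then there are $a_0\sim a$ and $A_0=O(|A|)$ such that, for each $\eta>0$ and all $t,tx\ge t_0(\eta)$,
\[
\bigg|\frac1{A_0(t)}\Big\{\frac{\ell(tx)-\ell(t)}{a_0(t)}-H_r(x)\Big\}-\Phi(x)\bigg|\le\eta\,x^{r+\rho}\max(x^\eta,x^{-\eta}),
\]
where $\Phi=H_{r+\rho}$ if $\rho<0$, and $\Phi(x)=r^{-1}x^r\log x$ if $\rho=0$.

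Apply this with $r=1-\lambda$, $a=|A_1|$, $A=A_2$ and $\ell(t)=\pm(\log U(t)-\alpha^{-1}\log t)$, the sign being that of $A_1$. For $\eta<\lambda-1$, both $\Phi$ and the right side of the inequality are bounded on $x\ge1/2$. Take $t=n/k$, $x=1/v$ and
\[
\eps_n:=\pm\frac{\alpha\,a_0(n/k)}{1-\lambda}\sim\frac{\alpha A_1(n/k)}{1-\lambda}.
\]
The supremum in (\ref{H}) is then $O(|A_1(n/k)A_2(n/k)|)$, and all three assertions follow from (\ref{rates}).\hfill$\square$

\begin{lemma}\label{phi}
There is $\phi\in\cE$ such that $\int\phi hp_\alpha=\int e^yhp_\alpha$ for all $h\in\cE$. It satisfies
\[
\int\phi p_\alpha=\frac\alpha{\alpha-1}\qquad\text{and}\qquad\int\phi^2p_\alpha=\sigma^2(\alpha,\beta)-\frac\alpha{2-\alpha}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Put
\[
B(s):=\bigg(\frac{(s-\alpha)(s-\beta)}{s(s+\delta)}\bigg)^2,\qquad L(s):=\frac{1-B(s)/B(1)}{s-1}.
\]
The rational function $L$ vanishes at infinity, and its only poles are double poles at $0$ and $-\delta$. By partial fractions, there is $\phi\in\cE$ with $L(s)=\int\phi e^{-sy}$ for $s>0$. For $s>1$ we then have
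\[
\int(e^y-\phi)e^{-sy}=\frac{B(s)}{B(1)(s-1)}.
\]
This function of $s$ and its derivative vanish at $s=\alpha$ and at $s=\beta$, which is the first assertion. The choice $h=1$ gives $\int\phi p_\alpha$, and the choice $h=\phi$ gives
\[
\int\phi^2p_\alpha=\alpha L(\alpha-1)=\frac\alpha{2-\alpha}\bigg(\frac{B(\alpha-1)}{B(1)}-1\bigg).
\]
It remains to note that
\[
B(\alpha-1)=\frac1{B(1)}=\bigg(\frac{\beta-\alpha+1}{(\alpha-1)(\beta-1)}\bigg)^2
\]
and to compare with (\ref{var}).\hfill$\square$

\end{document}
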